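\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,mathtools,lmodern}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Arg}{Arg}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Confidence intervals for bounded finite populations]
{Hypergeometric tail bounds and confidence intervals
for bounded finite populations}
\author{Claude}
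\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be the sum of a simple random sample of size $n$, drawn without
replacement from $N$ numbers in $[0,1]$ whose total is at most an integer $M$.
We prove that $\PP(S\ge k)$ is at most the corresponding hypergeometric tail
probability, for every integer $k$ such that $k\ge nM/N+1$ or that tail is at
most $1/10$. The bound is attained. Hence the exact one-sided hypergeometric
confidence bounds of level at least $9/10$ remain valid, with outward rounding,
for every $[0,1]$-valued population. For strongly Rayleigh designs of fixed
size we prove a binomial bound at all integers $k\ge\E S+1$.
\end{abstract}

\maketitle

\section{Introduction and results}\label{Sec:1}

This paper shows that, in sampling without replacement from a bounded
population with integer total, the populations of zeros and ones have the
largest tail probabilities at all integer thresholds at least one unit away
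from the mean (Theorem~\ref{Thm:tail}). As a consequence, the exact confidence
bounds for a proportion serve at the usual levels for the average of any
$[0,1]$-valued population (Theorem~\ref{Thm:conf}). The earlier tail bounds
known to us lose at least a constant factor, see Remark~\ref{Rem:earlier}.
A binomial counterpart covers stratified sampling and several unequal
probability designs (Theorem~\ref{Thm:stable}).

The question is suggested by Mattner and Tasto~\cite{MT}. Using results of
Hoeffding~\cite{H56}, they determined how far the exact binomial confidence
bounds survive when the success probabilities are unequal. They also observed
that the one-sided binomial bounds can fail under sampling without replacement
\cite[Remark~1.11]{MT}. For that scheme the exact model is the hypergeometric
one, and it is the robustness of this model that we study.

Let $1\le n\le N$ be integers. For a \emph{population} $x\in[0,1]^N$ and a
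random $n$-element subset $T$ of $\{1,\dots,N\}$, put
\[
 \theta\coloneqq\sum_{i=1}^N x_i,\qquad S\coloneqq\sum_{i\in T}x_i .
\]
The law of $T$ is the \emph{design}, and \emph{simple random sampling} is the
uniform design. For $M\in\{0,\dots,N\}$ let $H_M$ be hypergeometric, with
$\PP(H_M=k)=\binom Mk\binom{N-M}{n-k}/\binom Nn$.

\begin{Thm}\label{Thm:tail}
Under simple random sampling, let $x\in[0,1]^N$, $M\in\{0,\dots,N\}$,
$\theta\le M$, and $k\in\Z$. If
\begin{equation}\label{Eq:cond}
 k\ \ge\ \frac{nM}N+1\qquad\text{or}\qquad \PP(H_M\ge k)\ \le\ \frac1{10},
\end{equation}
then
\begin{equation}\label{Eq:main}
 \PP(S\ge k)\ \le\ \PP(H_M\ge k).
\end{equation}
\end{Thm}

Equality holds for a population of $M$ ones and $N-M$ zeros. Replacing $x$ by
$1-x$ gives the result for lower tails: if $\theta\ge M$, then
$\PP(S\le k)\le\PP(H_M\le k)$ for every integer $k$ with $k\le nM/N-1$ or
$\PP(H_M\le k)\le\frac1{10}$. All proofs are in section~\ref{Sec:2}.

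The classical exact lower $\beta$-confidence bound for the number of ones in a
population of zeros and ones is
\[
 \ell(k)\coloneqq\min\bigl\{M\in\{0,\dots,N\}\colon \PP(H_M\ge k)>1-\beta\bigr\}
 \qquad\text{for }k\in\{0,\dots,n\}.
\]

\begin{Thm}\label{Thm:conf}
Under simple random sampling, let $\frac9{10}\le\beta<1$. Then
\[
 \PP\bigl(\ell(\lfloor S\rfloor)\le\lceil\theta\rceil\bigr)\ \ge\ \beta
 \qquad\text{for every }x\in[0,1]^N.
\]
If $\ell^*\colon[0,n]\to\R$ is isotone and
$\PP(\ell^*(S)\le\lceil\theta\rceil)\ge\beta$ for every $x\in[0,1]^N$, then
$\ell^*(k)\le\ell(k)$ for $k\in\{0,\dots,n\}$.
\end{Thm}

\begin{Remark}
Thus $\ell(\lfloor S\rfloor)$ is optimal in the sense of Buehler~\cite{Bue}
among the isotone bounds for $\lceil\theta\rceil$ based on $\lfloor S\rfloor$.
For the population average, Theorem~\ref{Thm:conf} applied to $x$ and to $1-x$
shows that each of the inequalities
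\[
 \frac{\ell(\lfloor S\rfloor)-1}N\ <\ \frac\theta N\ <\
 1-\frac{\ell(n-\lceil S\rceil)-1}N
\]
holds with probability at least $\beta$, and hence both hold with probability
at least $2\beta-1$. At integer values of $S$, no valid one-sided bound that is
isotone in $S$ is better by more than $1/N$.
\end{Remark}

\begin{Remark}\label{Rem:earlier}
The standard bounds for $\PP(S\ge k)$ are the exponential inequalities of
Hoeffding~\cite{H63}, Serfling~\cite{Ser}, and Bardenet and Maillard~\cite{BM};
see also Ai, Ku\v zelka and Pelekis~\cite{AKP}. The closest earlier result
known to us is the convex ordering $\E f(S)\le\E f(H_M)$ for $\theta=M$ and
convex $f$, see Greene and Wellner~\cite{GW}. Combined with the argument of
Bentkus~\cite[proof of Theorem~1.2]{Ben}, it gives \eqref{Eq:main} with an
additional factor $\ee$ on the right. To guarantee an error probability of
$0.05$ in that way, one has to compute the hypergeometric bound at error
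probability about $0.018$.
\end{Remark}

\begin{Remark}
Condition \eqref{Eq:cond} cannot be replaced by $k>nM/N$. For $N=9$, $n=2$,
$M=4$, $k=1$, and $x=(\frac12,\dots,\frac12,0)$, the two sides of
\eqref{Eq:main} are $\frac{28}{36}$ and $\frac{26}{36}$. We do not claim that
the constants $1$ and $\frac1{10}$ in \eqref{Eq:cond} are best possible, and we
do not determine the optimal bound for noninteger thresholds or totals.
\end{Remark}

\begin{Remark}
The optimality in Theorem~\ref{Thm:conf} concerns procedures based on $S$.
Intervals using the whole sample, such as those in \cite{SR,WR}, can be shorter
when the population variance is small. For independent observations with a
common mean, an exact test using the whole sample was validated by Vlassis and
Thomas~\cite{VT}.
\end{Remark}

We call a design \emph{stable} if its generating polynomial
$f(z)\coloneqq\E\prod_{i\in T}z_i$ has no zero with $\Im z_i>0$ for all $i$.
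These are the strongly Rayleigh measures of Borcea, Br\"and\'en and
Liggett~\cite{BBL} with fixed sample size. Examples are simple and stratified
random sampling, and conditional Poisson, Sampford and pivotal sampling, see
\cite{BBL,BJ}. Let $\mathrm B_{n,p}$ denote the binomial law.

\begin{Thm}\label{Thm:stable}
Under a stable design, let $x\in[0,1]^N$ and $p\coloneqq\E S/n$. Then
\[
 \PP(S\ge k)\ \le\ \mathrm B_{n,p}(\{k,\dots,n\})
 \qquad\text{for every integer }k\ge np+1 .
\]
\end{Thm}

\begin{Remark}
Let $\frac34\le\beta<1$. The confidence set of \cite[Theorem~1.2]{MT} is
$[0,1]$ for $k=0$ successes and $(b_k,1]$ for $k\ge1$. Here $b_1=(1-\beta)/n$,
and for $k\ge2$ the $b_k$ are the Clopper--Pearson limits, given by
$\mathrm B_{n,b_k}(\{k,\dots,n\})=1-\beta$. Evaluated at $\lfloor S\rfloor$,
this set covers $p$ with probability at least $\beta$ under every stable
design. Indeed, the $b_k$ increase, so a miss means $S\ge k$ for the least $k$
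with $p\le b_k$. For $k=1$ use Markov's inequality. For $k\ge2$ use
Theorem~\ref{Thm:stable} and $nb_k\le k-1$ from \cite[Lemma~2.2]{MT}.
This applies to Horvitz--Thompson estimation: if
$0\le v_i\le c\,\PP(i\in T)$ with positive inclusion probabilities, then
$x_i\coloneqq v_i/(c\,\PP(i\in T))$ gives $\sum_iv_i=cnp$.
\end{Remark}

\section{Proofs of the theorems}\label{Sec:2}

We first bound $\PP(S\ge k)$ by a contour integral which is exact for
integer-valued sums (Lemmas \ref{Lem:phase}--\ref{Lem:limit}). We then show
that this integral increases when certain critical values of the cumulant
function are lowered (Lemmas \ref{Lem:diffeo}--\ref{Lem:approx}). Finally, an
inequality for elementary symmetric polynomials shows that the hypergeometric
law has the lowest such values at the integer levels (Lemma~\ref{Lem:key}).
The use of critical values as coordinates comes from the theory of comb
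domains, see Eremenko and Yuditskii~\cite{EY}, and the motion \eqref{Eq:flow}
is a form of Loewner's variation of a slit. The facts needed about both are
proved below.

Put $\Sigma\coloneqq\{u\in\C\colon0\le\Im u\le\pi\}$. Let $s_-$ and $s_+$ be
the smallest and the largest possible value of $S$. The polynomial $f$ of a
stable design is homogeneous, so
\begin{equation}\label{Eq:half}
 \parbox{0.8\textwidth}{$f(z)\ne0$ whenever the $z_i$ are nonzero and have
 arguments differing pairwise by less than $\pi$.}
\end{equation}
Hence $\E\,\ee^{uS}=f(\ee^{ux_1},\dots,\ee^{ux_N})$ has a holomorphic logarithm
$K$ on $|\Im u|<\pi$ which is real on $\R$, the \emph{cumulant function} of
$S$. If $x\in(0,1)^N$, then $K$ extends to a wider strip. In either case,
uniformly in $\Im u$,
\begin{equation}\label{Eq:asym}
 K(u)-s_\pm u\ \to\ \log\PP(S=s_\pm)\qquad\text{as }\Re u\to\pm\infty .
\end{equation}
The \emph{phase} of a function $K$ holomorphic near $\Sigma$ is
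$\phi(a)\coloneqq\frac1\pi\Im K(a+\ii\pi)$ for $a\in\R$.

\begin{Lem}\label{Lem:phase}
Let the design be stable and $x\in(0,1)^N$.

\textup{(a)} If $s_-<s_+$, then $\Im K'(u)>0$ for $0<\Im u\le\pi$, and $\phi$
is an increasing bijection from $\R$ onto $(s_-,s_+)$.

\textup{(b)} If $0<\PP(i\in T)<1$, then the conditional designs given
$i\notin T$ and given $i\in T$ are stable, and their phases differ from $\phi$
everywhere by less than~$1$.
\end{Lem}

\begin{proof}
(a) Let $b\coloneqq\Im u>0$ satisfy $b\max_{i,l}|x_i-x_l|<\pi$, and put
$z_i\coloneqq\ee^{ux_i}$. For $s\in(0,1)$, let $q_s(v)$ be the polynomial
obtained from $f(z)$ by replacing $z_i$ with $vz_i$ whenever $x_i>s$. If
$x_i>s\ge x_l$ and $0\le\vartheta\le\pi$, then $|b(x_i-x_l)-\vartheta|<\pi$.
So by \eqref{Eq:half}, all zeros $v_j$ of $q_s$ have $\Im v_j\ge0$, and
$q_s'(1)/q_s(1)=\sum_j(1-v_j)^{-1}$ has nonnegative imaginary part. The same
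then holds for $K'(u)=\int_0^1q_s'(1)/q_s(1)\dd s$. This is valid on an open
strip containing $0<\Im u\le\pi$, and $K'$ is not constant, so the minimum
principle gives strict positivity. The claim on $\phi$ follows with
\eqref{Eq:asym}.

(b) Write $f=f_0+f_1$, where $f_1$ collects the monomials containing $z_i$.
For $v>0$, the polynomial $f_0+vf_1$ satisfies \eqref{Eq:half}. By Hurwitz's
theorem so do $f_0$ and $f_1$. Hence the ratio $f_1/f_0$ at
$(\ee^{ux_1},\dots,\ee^{ux_N})$ avoids $(-\infty,0]$ for $u\in\Sigma$. Its
continuous argument, which vanishes for real $u$, thus stays in $(-\pi,\pi)$.
The continuous argument of $f/f_0=1+f_1/f_0$ lies between $0$ and that of
$f_1/f_0$. This gives the claim.
\end{proof}

For $a,s\in\R$ define, integrating along any path in $\Sigma\setminus\{0\}$,
\[
 \psi_a(s)\coloneqq\frac1\pi\Im\int_1^{a+\ii\pi}\frac{\ee^{su}}{\ee^u-1}\dd u,
 \qquad\text{so that}\qquad
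 \frac{\partial\psi_a(s)}{\partial a}=-\frac{\ee^{sa}\sin\pi s}{\pi(1+\ee^a)} .
\]
Let the path follow the real axis, passing above the pole at $0$ if necessary,
and then go up vertically. This shows
\begin{equation}\label{Eq:psilim}
 \lim_{a\to\infty}\psi_a(s)=0\quad\text{if }s<1,\qquad
 \lim_{a\to-\infty}\psi_a(s)=1\quad\text{if }s>0 .
\end{equation}
Together with the sign of the derivative, we get
\begin{equation}\label{Eq:psi}
 \psi_a(s)=\1_{\{s\ge1\}}\quad\text{for }s\in\Z,\qquad
 \psi_a(s)\ge\1_{\{s\ge1\}}\quad\text{for }s\in[0,2].
\end{equation}
Outside $[0,2]$, the function $\psi_a$ oscillates around the indicator. For
suitable $a$ it is nevertheless a majorant in the mean.

\begin{Lem}\label{Lem:major}
Let the design be stable, $x\in(0,1)^N$, and $a,t\in\R$ with
$t\le\phi(a)\le t+2$. Then $\PP(S\ge t+1)\le\E\,\psi_a(S-t)$.
\end{Lem}

\begin{proof}
We use induction on the number of samples having positive probability. If $S$
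is constant, then $\phi$ equals that constant, and \eqref{Eq:psi} applies.
Otherwise put $J(a)\coloneqq\E\,\psi_a(S-t)$. Then
\begin{equation}\label{Eq:Jprime}
 J'(a)=-\frac{\ee^{\Re K(a+\ii\pi)-ta}}{\pi(1+\ee^a)}\,
 \sin\pi\bigl(\phi(a)-t\bigr).
\end{equation}
So $J$ decreases where $t\le\phi\le t+1$ and increases where
$t+1\le\phi\le t+2$. Recall that $\phi$ increases from $s_-$ to $s_+$.
If $t+1\ge s_+$, then $J(a)\ge J(\infty)=\PP(S\ge t+1)$ by \eqref{Eq:psilim}
and \eqref{Eq:psi}. If $t+1\le s_-$, then $J(a)\ge J(-\infty)=1$.

In the remaining case $J(a)\ge J(a^*)$, where $\phi(a^*)=t+1$. Choose $i$ with
$0<\PP(i\in T)<1$. By Lemma~\ref{Lem:phase}(b), the phases of both conditional
designs at $a^*$ lie in $[t,t+2]$. Applying the induction hypothesis to both
and averaging gives $\PP(S\ge t+1)\le J(a^*)$.
\end{proof}

From now on we fix $\mu>0$ and an integer $t\ge\mu$. Let $K$ be holomorphic on
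$|\Im u|<\pi$ and real on $\R$, with $K'(0)=\mu$. For $0<\lambda<1$ put
\[
 K^\lambda(u)\coloneqq K(\lambda u)+(1-\lambda)\mu u .
\]
If the phase of $K^\lambda$ is strictly increasing and takes the value $t$ at
$a$, define
\begin{equation}\label{Eq:L}
 L_\lambda(K)\coloneqq\frac1\pi\Im\int_1^{a+\ii\pi}
 \frac{\ee^{K^\lambda(u)-tu}}{\ee^u-1}\dd u .
\end{equation}
On its domain, $L_\lambda$ is continuous under locally uniform convergence of
$K$, since the endpoints $a$ then converge as well. Note also that
$L_\lambda(K^\lambda)=L_{\lambda^2}(K)$.

If $K$ is the cumulant function of a nonconstant $S$ with $\E S=\mu$, then
$K^\lambda$ is that of $S_\lambda\coloneqq\mu+\lambda(S-\mu)$. This is the
sample sum for the population
\begin{equation}\label{Eq:xlambda}
 x_i^{(\lambda)}\coloneqq\lambda x_i+(1-\lambda)\mu/n\ \in\ (0,1).
\end{equation}

\begin{Lem}\label{Lem:limit}
Let the design be stable, $x\in[0,1]^N$, and $\E S=\mu\le t<s_+$. Then
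$L_\lambda(K)$ is defined for $\lambda$ near $1$, and
\[
 \PP(S\ge t+1)\ \le\ \liminf_{\lambda\uparrow1}L_\lambda(K).
\]
If $S$ is integer-valued, then $L_\lambda(K)\to\PP(S\ge t+1)$.
\end{Lem}

\begin{proof}
We have $s_-<t<s_+$. By Lemma~\ref{Lem:phase}(a) and the uniformity in
\eqref{Eq:asym}, the endpoint $a=a_\lambda$ in \eqref{Eq:L} exists for
$\lambda$ near $1$ and stays bounded. Moreover
$L_\lambda(K)=\E\,\psi_{a_\lambda}(S_\lambda-t)$. Put
$\epsilon\coloneqq(1-\lambda)(t+1-\mu)$. Lemma~\ref{Lem:major} with
$t-\epsilon$ in place of $t$, and the joint continuity of $\psi$, give
\[
 \PP(S\ge t+1)=\PP(S_\lambda\ge t-\epsilon+1)
 \le\E\,\psi_{a_\lambda}(S_\lambda-t+\epsilon)=L_\lambda(K)+o(1).
\]
The last claim follows from $S_\lambda\to S$ and \eqref{Eq:psi}.
\end{proof}

Now fix also an integer $D>t$, and let $\lambda$ be so close to $1$ that
$t<\mu+\lambda(D-\mu)$. For a measure $\nu$ on $[0,1]$ of mass $D$ with
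$\int m\,\nu(\mathrm dm)=\mu$, put
\begin{align*}
 K_\nu(u)&\coloneqq\int\log(1-m+m\ee^u)\,\nu(\mathrm dm)
   &&\text{for }|\Im u|<\pi,\\
 V_\nu(\zeta)&\coloneqq\int\log|\zeta-m|\,\nu(\mathrm dm)
   -(D-\mu)\log\zeta-\mu\log(1-\zeta)&&\text{for }0<\zeta<1.
\end{align*}
We call such a $\nu$ a \emph{configuration} if
$\nu=\sum_{l=1}^Rw_l\delta_{m_l}$ with $w_l>0$ and $0<m_1<\dots<m_R<1$. For
integer weights, $K_\nu$ is the cumulant function of a Bernoulli convolution.
For every configuration, $\Im K_\nu'>0$ on $0<\Im u<\pi$ and $K_\nu''>0$ on
$\R$. The phase of $K_\nu^\lambda$ increases from $(1-\lambda)\mu$ to
$\mu+\lambda(D-\mu)$, so $L_\lambda(K_\nu)$ is defined.

The identity $m(1-m)=\zeta(1-\zeta)+(\zeta-m)(\zeta+m-1)$ gives
\begin{equation}\label{Eq:Vprime}
 \zeta(1-\zeta)V_\nu'(\zeta)=\sum_l\frac{w_lm_l(1-m_l)}{\zeta-m_l}.
\end{equation}
On each gap $(m_i,m_{i+1})$ the right hand side has a negative derivative and
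goes from $\infty$ to $-\infty$. So $V_\nu$ has exactly one critical point
there, a nondegenerate maximum. We call $j=w_{i+1}+\dots+w_R$ the \emph{level}
of the gap, write $\xi_j$ for its critical point, and call
$c_\nu(j)\coloneqq V_\nu(\xi_j)$ its \emph{peak}. If $\mu$ is a level, then
$c_\nu(\mu)<0$, because $|\zeta-m_l|<\zeta$ for the atoms to the left of
$\zeta$ and $|\zeta-m_l|<1-\zeta$ for those to the right.

For fixed weights, let $X$ be the set of all admissible $(m_1,\dots,m_R)$. It
is a nonempty, convex, relatively open subset of a hyperplane. Let $Y$ be the
set of all real vectors $c$ indexed by the $R-1$ levels, subject to $c(\mu)<0$
if $\mu$ is a level.

\begin{Lem}\label{Lem:diffeo}
Fix the weights.

\textup{(a)} Let a sequence in $X$ converge to $m\in[0,1]^R$, and let its peaks
converge to values $c(j)\in[-\infty,\infty)$, with $c(\mu)<0$ if $\mu$ is a
level. Then $\nu\coloneqq\sum_lw_l\delta_{m_l}$, with equal atoms merged, is a
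configuration. Its levels are the $j$ with $c(j)>-\infty$, and
$c_\nu(j)=c(j)$ for these.

\textup{(b)} The map from atoms to peaks is a diffeomorphism from $X$ onto $Y$.
\end{Lem}

\begin{proof}
(a) Suppose that $m_1=\dots=m_i=0<m_{i+1}$, and let $j$ be the level of the
$i$-th gap. Then $j\ge\mu$ and $c(j)\ge V_\nu(\zeta)$ for $0<\zeta<m_{i+1}$.
If $j>\mu$, then $V_\nu(\zeta)=(\mu-j)\log\zeta+O(1)\to\infty$ as
$\zeta\downarrow0$. If $j=\mu$, then all other atoms equal $1$ and $V_\nu=0$.
Both cases contradict the assumptions. Hence $m_1>0$, and likewise $m_R<1$.
The functions $\exp V$ along the sequence converge uniformly on compact subsets
of $(0,1)$. So $\exp c(j)$ is the maximum of $\exp V_\nu$ over the
corresponding interval $[m_i,m_{i+1}]$, and this vanishes exactly when
$m_i=m_{i+1}$.

(b) For a level $j$ consider the velocity vector
\begin{equation}\label{Eq:flow}
 \dot m_l\coloneqq\frac{m_l(1-m_l)}{\xi_j-m_l}.
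\end{equation}
By \eqref{Eq:Vprime} we have $\sum_lw_l\dot m_l=0$, so it is tangent to $X$.
The derivative of the peak of level $j'$ in this direction is
\[
 -\sum_l\frac{w_lm_l(1-m_l)}{(\xi_j-m_l)(\xi_{j'}-m_l)} .
\]
It is negative for $j'=j$, and it is zero for $j'\ne j$ by partial fractions
and \eqref{Eq:Vprime}. So the map is a local diffeomorphism. By (a) it is
proper, hence a covering map. As $X$ is connected and $Y$ is convex, it is a
diffeomorphism.
\end{proof}

\begin{Lem}\label{Lem:compare}
Let $\nu$ and $h$ be configurations. Suppose that every level $j$ of $h$ is a
level of $\nu$, with $c_\nu(j)\ge c_h(j)$. Then
$L_\lambda(K_\nu)\le L_\lambda(K_h)$.
\end{Lem}

\begin{proof}
We first show that $L_\lambda(K_\nu)$ has a nonnegative derivative $\dot L$ in
the direction \eqref{Eq:flow}. With $\xi\coloneqq\xi_j$ and
$v\coloneqq\ee^u-1$ we have
\[
 \dot K_\nu(u)=\sum_l\frac{w_l\dot m_lv}{1+m_lv},\qquad
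 K_\nu'(u)-\mu=\sum_l\frac{w_lm_l(1-m_l)v}{1+m_lv}.
\]
Subtracting $\sum_lw_l\dot m_lv/(1+\xi v)=0$ from the first sum gives
$\dot K_\nu=(K_\nu'-\mu)\,v/(1+\xi v)$. For
$G(u)\coloneqq K_\nu^\lambda(u)-tu$ this reads
\[
 \dot G=(G'+t-\mu)\,(\ee^u-1)\,A,\qquad
 A(u)\coloneqq\frac1{\lambda(\ee^u-1)}\cdot
 \frac{\ee^{\lambda u}-1}{1-\xi+\xi\ee^{\lambda u}} .
\]
The function $A$ is holomorphic near $\Sigma$, bounded on $\Sigma$, and real on
$\R$. On the line $\Im u=\pi$ its first factor is negative and its second has
positive imaginary part. So $\Im A\le0$ on $\Sigma$ by the maximum principle.
Since $A$ decays exponentially as $\Re u\to\infty$, it has the primitive
$B(u)\coloneqq-\int_0^\infty A(u+s)\dd s$, which is real on $\R$ and has
$\Im B\ge0$ on $\Sigma$.

The endpoint $a$ in \eqref{Eq:L} depends smoothly on the atoms. Its motion does
not contribute to $\dot L$, because the integrand in \eqref{Eq:L} is real at
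$a+\ii\pi$. Therefore
\[
 \pi\dot L=\Im\int_1^{a+\ii\pi}\ee^G\,(G'+t-\mu)\,A\dd u .
\]
This integrand has no pole and is real on $\R$, so the path may start at any
real point. We take the path of steepest descent. The function
$(s,b)\mapsto\Im G(s+\ii b)/b$, extended by $G'(s)$ at $b=0$, is smooth on
$\R\times[0,\pi]$. Its derivative in $s$ is positive, and its limits for
$s\to-\infty$ and $s\to\infty$ are $(1-\lambda)\mu-t<0$ and
$\mu+\lambda(D-\mu)-t>0$. Its zeros thus form a smooth path $\gamma(b)$ with
$\Im\gamma(b)=b$ and $\gamma(\pi)=a+\ii\pi$, on which $G$ is real. For $b>0$ we
have $\gamma'=(G\circ\gamma)'/G'(\gamma)$, with $\Im\gamma'=1$ and
$\Im G'(\gamma)>0$, so that $(G\circ\gamma)'<0$. Hence
$E\coloneqq\exp(G\circ\gamma)$ is positive and decreasing. An integration by
parts gives
\[
 \pi\dot L=\int_0^\pi E'\,\Im A(\gamma)\dd b
 +(t-\mu)\Bigl(E(\pi)\Im B(\gamma(\pi))-\int_0^\pi E'\,\Im B(\gamma)\dd b\Bigr)
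 \ \ge\ 0 .
\]

The direction \eqref{Eq:flow} lowers one peak and fixes the others. So, in the
coordinates of Lemma~\ref{Lem:diffeo}(b), $L_\lambda(K_\nu)$ is nonincreasing
in each peak. Lower the peaks at the levels $j$ of $h$ to $c_h(j)$, and let all
other peaks tend to $-\infty$. By Lemma~\ref{Lem:diffeo}(a), a subsequence of
the resulting configurations converges to one with the levels and peaks of $h$.
The levels determine the weights, so the limit is $h$ by
Lemma~\ref{Lem:diffeo}(b). The continuity of $L_\lambda$ finishes the proof.
\end{proof}

\begin{Lem}\label{Lem:approx}
Let the design be stable and $x\in(0,1)^N$, and let $S$ be nonconstant with
$S\le D$ and $\E S=\mu$. Then there are configurations $\nu_r$, $r\in\N$, with
$K_{\nu_r}\to K$ locally uniformly on $|\Im u|<\pi$, such that each
$j\in\{1,\dots,D-1\}$ is a level of every $\nu_r$, and
\[
 \liminf_{r\to\infty}c_{\nu_r}(j)\ \ge\
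 \begin{cases}
 \Re K(a+\ii\pi)-\mu a&\text{if }j=\phi(a),\\
 \infty&\text{if }j\notin(s_-,s_+).
 \end{cases}
\]
\end{Lem}

\begin{proof}
The function $z\mapsto K'(\log z)$ is holomorphic on $\C\setminus(-\infty,0]$.
It maps the upper half-plane into itself by Lemma~\ref{Lem:phase}(a), and it is
increasing with values in $[0,D]$ on $(0,\infty)$. By the representation of
complete Bernstein functions \cite[Theorem~6.2]{SSV}, it equals
$\alpha_0+\alpha_1z+\int_{(0,\infty)}\frac z{z+s}\,\sigma(\mathrm ds)$ with
$\alpha_0,\alpha_1\ge0$ and a positive measure $\sigma$. The bound $D$ forces
$\alpha_1=0$ and $\alpha_0+\sigma((0,\infty))\le D$. Substitute $m=1/(1+s)$,
put the mass $\alpha_0$ at $m=1$, and put the missing mass at $m=0$. This
yields $K=K_\nu$ for a measure $\nu$ of mass $D$ and first moment $\mu$.

Let $\zeta=1/(1+\ee^a)$. As $b\uparrow\pi$, the modulus of
$1-m+m\ee^{a+\ii b}$ decreases to $|\zeta-m|/\zeta$. Monotone convergence gives
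the first of the identities
\[
 \Re K(a+\ii\pi)-\mu a=V_\nu(\zeta),\qquad \phi(a)=\nu((\zeta,1]).
\]
In particular $\nu(\{\zeta\})=0$, and bounded convergence gives the second. It
follows that $\nu(\{0\})=D-s_+$ and $\nu(\{1\})=s_-$.

Cut $\nu$ from left to right into $rD$ pieces of mass $1/r$, splitting the
atoms at $0$ and $1$ where necessary, and let $m_l$ be the barycentre of the
$l$-th piece. Fix $m^\circ$ in the set $X$ for the weights $w_l=1/r$, and put
$m^\epsilon\coloneqq(1-\epsilon)m+\epsilon m^\circ\in X$ for $0<\epsilon<1$.
Consider the peak of $m^\epsilon$ at an integer level $j$ as
$\epsilon\downarrow0$.

If $j=\phi(a)$, then each piece lies on one side of $\zeta=1/(1+\ee^a)$, and
$\zeta$ belongs to the gap of level $j$ for small $\epsilon$. The function
$\log|\zeta-\cdot|$ is concave on either side of $\zeta$. So by Jensen's
inequality, the lower limit of the peak is at least $V_\nu(\zeta)$.

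If $j\ge s_+$, then all $m_l$ to the left of the gap vanish. Choose
$\zeta^\circ$ in the gap of level $j$ of $m^\circ$. Then $\epsilon\zeta^\circ$
lies in the corresponding gap of $m^\epsilon$, and the function $V$ of
$m^\epsilon$ has there the value $(w-D+\mu)\log\epsilon+O(1)$. Here $w$ is the
total weight of the vanishing $m_l$, so $w\le D-s_+<D-\mu$. Hence the peak
tends to $\infty$. The case $j\le s_-$ is symmetric.

It remains to let $\nu_r$ be the configuration with atoms $m^\epsilon$, for a
sufficiently small $\epsilon=\epsilon_r<1/r$. These converge weakly to $\nu$,
which implies $K_{\nu_r}\to K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:stable}]
We may assume $\PP(S\ge k)>0$. Put $\mu\coloneqq np$, $t\coloneqq k-1$, and
$D\coloneqq n$, so that $0<\mu\le t<s_+\le D$. The configuration
$h\coloneqq n\delta_p$ has no levels. Lemma~\ref{Lem:approx} for the population
\eqref{Eq:xlambda} and Lemma~\ref{Lem:compare} give, for $\lambda$ near $1$,
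\[
 L_{\lambda^2}(K)=L_\lambda(K^\lambda)=\lim_{r\to\infty}L_\lambda(K_{\nu_r})
 \le L_\lambda(K_h).
\]
Now $K_h$ is the cumulant function of $\mathrm B_{n,p}$, which is the law of a
sample sum under the stable design with polynomial
$\prod_{i=1}^n((1-p)z_{2i-1}+pz_{2i})$. Let $\lambda\uparrow1$ and apply
Lemma~\ref{Lem:limit} to both sides.
\end{proof}

For Theorem~\ref{Thm:tail} we need a lower bound for the peaks. Let $e_r$
denote the $r$-th elementary symmetric polynomial, so that simple random
sampling has $f=e_n/\binom Nn$. On the convex set where all $\Im z_i>0$, the
polynomial $e_n$ has no zeros and hence has a continuous argument. This extends
continuously to the boundary points at which $e_n\ne0$. We denote it by
$\Arg e_n$, normalised to vanish on $(0,\infty)^N$. It is invariant under
permutations and positive scaling of $z$. We shall use Newton's inequalities in
the following strict form: for $q$ nonzero real numbers and $0\le r\le q$,
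\begin{equation}\label{Eq:Newton}
 e_r^2>e_{r-1}e_{r+1},\qquad\text{where }e_{-1}=e_{q+1}=0 .
\end{equation}

\begin{Lem}\label{Lem:key}
Let $n,M\in\{2,\dots,N-2\}$, $\mu=nM/N$, and $j\in\Z$. For $\rho>0$ let
$z^\rho\coloneqq(-\rho,\dots,-\rho,1,\dots,1)\in\R^N$, with $M$ negative
entries. Suppose that $z_1,\dots,z_N$ lie in the open upper half-plane, with
$\sum_i\arg z_i=M\pi$ and $\Arg e_n(z)=j\pi$. Then the function
$\rho\mapsto\rho^{-\mu}e_n(z^\rho)$ has a critical point $\rho$ with
$e_n(z^\rho)\ne0$, $\Arg e_n(z^\rho)=j\pi$, and
\[
 \frac{|e_n(z)|}{|z_1\cdots z_N|^{n/N}}\ \ge\ \rho^{-\mu}\,|e_n(z^\rho)| .
\]
\end{Lem}

\begin{proof}
By scaling we may assume $|z_1\cdots z_N|=1$. Let $\mathcal Y$ be the set of
all $y\in\R^{N-2}$ with $e_{n-1}(y)=0$ whose first $M-1$ entries are negative
and whose other entries are positive. For $y\in\mathcal Y$, let $y^{[l]}$ be
$y$ with its $l$-th entry deleted. Then
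$e_{n-1}(y^{[l]})=-y_le_{n-2}(y^{[l]})$, and \eqref{Eq:Newton} yields
\begin{equation}\label{Eq:signs}
\begin{aligned}
 e_n(y)\,e_{n-2}(y)&<0,\\
 e_n(y)\,e_{n-2}(y^{[l]})
 &=e_n(y^{[l]})\,e_{n-2}(y^{[l]})-e_{n-1}(y^{[l]})^2<0 .
\end{aligned}
\end{equation}
For $\alpha,\alpha'>0$ we therefore have
$e_n(y,-\alpha,\alpha')=e_n(y)-\alpha\alpha'e_{n-2}(y)\ne0$. So the integer
$\frac1\pi\Arg e_n(y,-\alpha,\alpha')$ is independent of $\alpha,\alpha'$ and
locally constant on $\mathcal Y$. We call it the \emph{index} of $y$, and put
\[
 F(y)\coloneqq|e_n(y)|+\frac{|e_{n-2}(y)|}{|e_{N-2}(y)|}
 =|e_n(y)|+|e_{N-n}(1/y)|,
\]
where $1/y$ is taken coordinatewise.

\emph{Step 1: there is $y\in\mathcal Y$ of index $j$ with
$|e_n(z)|\ge F(y)$.} We use the Hermite--Biehler argument. Let
$P(s)\coloneqq\prod_i(s+z_i)$. For real $s$, the function
$\omega(s)\coloneqq\sum_i\arg(s+z_i)$ has a negative derivative, runs from
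$N\pi$ to $0$, and satisfies $\omega(0)=M\pi$. Hence the real polynomial
$\Im P=|P|\sin\omega$, of degree $N-1$, has a zero at $0$, has $M-1$ positive
zeros, and has $N-M-1$ negative zeros. Write
\[
 \Im P(s)=C\,s\,Q(s),\qquad Q(s)=\prod_{l=1}^{N-2}(s+y_l),\qquad
 C=\Im e_1(z)>0,
\]
with the negative $y_l$ first. As $Ce_{n-1}(y)=\Im e_n(z)=0$, we have
$y\in\mathcal Y$. On the real line $P/(sQ)=C(\cot\omega+\ii)$, and $\cot\omega$
increases between its poles. So
\begin{equation}\label{Eq:partial}
 P(s)=s\,Q(s)\Bigl(s+\eta-\frac\alpha s-\sum_l\frac{\alpha_l}{s+y_l}\Bigr)
\end{equation}
with $\alpha,\alpha_l>0$ and $\Im\eta>0$. Comparing coefficients gives
$\alpha\,|e_{N-2}(y)|=1$ and
\begin{equation}\label{Eq:en}
 e_n(z)=e_n(y)-\alpha\,e_{n-2}(y)-\sum_l\alpha_l\,e_{n-2}(y^{[l]}).
\end{equation}
By \eqref{Eq:signs} all terms on the right have the same sign, whence
$|e_n(z)|\ge F(y)$.

To find the index, move the $\alpha_l$ linearly to $0$ and $\eta$ linearly to
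$1-\alpha$. For $\Im s>0$, the bracket in \eqref{Eq:partial} keeps a positive
imaginary part. So the $z_i$ move continuously in the closed upper half-plane,
and they end at a permutation of $(y,-\alpha,1)$. By \eqref{Eq:en}, $e_n(z)$
stays real and nonzero. Thus $y$ has index $j$.

\emph{Step 2: entries of equal sign may be taken equal.} Choose $C'$ with
$1/C'\le|y_l|\le C'$ for all $l$. The points of $\mathcal Y$ of index $j$ which
obey these bounds form a compact set. Replace $y$ by a minimiser of $F$ on this
set, and suppose that two entries $y_l<y_{l'}$ have the same sign.

By \eqref{Eq:signs}, all partial derivatives
$\partial_ie_{n-1}(y)=e_{n-2}(y^{[i]})$ have the sign opposite to $e_n(y)$. By
the implicit function theorem we can move within $\mathcal Y$, changing only
$y_l$ and $y_{l'}$, with the velocities
\[
 \dot y_l=1/|e_{n-2}(y^{[l]})|,\qquad \dot y_{l'}=-1/|e_{n-2}(y^{[l']})| .
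\]
Since $\partial_ie_n(y)=-y_ie_{n-2}(y^{[i]})$, we have
$\partial_i|e_n(y)|=y_i\,|e_{n-2}(y^{[i]})|$. So the derivative of $|e_n(y)|$
along this motion is $y_l-y_{l'}<0$.

The reciprocal vector satisfies $e_{N-n-1}(1/y)=0$ throughout. Its two moving
entries also approach each other, because they have the same sign. Its velocity
is therefore a positive multiple of the one just considered, with $1/y$ and
$N-n$ in place of $y$ and $n$. Hence $|e_{N-n}(1/y)|$ decreases as well. For a
short time the motion stays in the compact set, contradicting minimality. Thus
$y=b\,y^\rho$ for some $b,\rho>0$, where
$y^\rho\coloneqq(-\rho,\dots,-\rho,1,\dots,1)\in\mathcal Y$.

\emph{Step 3: scaling.} Write $E_r\coloneqq e_r(y^\rho)$. The polynomial
$W(v)\coloneqq\sum_rE_rv^r=(1-\rho v)^{M-1}(1+v)^{N-M-1}$ satisfies
\[
 (1-\rho v)(1+v)\,W'(v)=\bigl(N-M-1-\rho(M-1)-\rho(N-2)v\bigr)W(v).
\]
As $E_{n-1}=0$, the coefficients of $v^{n-1}$ give
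$nE_n=-\rho(N-n)E_{n-2}$. Therefore
$F(by^\rho)=b^n|E_n|+b^{n-N}\rho^{1-M}|E_{n-2}|$ is minimal over $b>0$ when
$b^N\rho^M=1$, and its minimum is
\[
 \rho^{-\mu}\bigl(|E_n|+\rho|E_{n-2}|\bigr)=\rho^{-\mu}|e_n(z^\rho)| .
\]
The index of $by^\rho$ does not depend on $b$, so $\Arg e_n(z^\rho)=j\pi$.
Finally, at the point $z^\rho$ we have
$z_1\partial_1e_n-z_N\partial_Ne_n=(z_1-z_N)E_{n-1}=0$. So all the numbers
$z_i\partial_ie_n$ agree there, and by homogeneity they equal $\frac nNe_n$.
Summing over the first $M$ coordinates gives
$\rho\,\frac{\mathrm d}{\mathrm d\rho}e_n(z^\rho)=\mu\,e_n(z^\rho)$. Hence
$\rho$ is a critical point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:tail}]
Increasing some $x_i$, we may assume $\theta=M$. The cases $M\in\{0,N\}$ and
$n=N$ are then trivial, and we exclude them. Passing to the population $1-x$
and to the complement of $T$ replaces $(n,M)$ by $(N-n,N-M)$, and it shifts
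both $S$ and $H\coloneqq H_M$ by the integer $N-n-M$. So we may assume
$n+M\le N$, and of course $\PP(S\ge k)>0$. Put
\[
 \mu\coloneqq nM/N,\qquad D\coloneqq\min\{n,M\},\qquad t\coloneqq k-1 .
\]
Then $t<s_+\le D$, and $H$ has the support $\{0,\dots,D\}$.

\emph{Suppose first that $k\ge\mu+1$}, that is, $t\ge\mu$. The polynomial
$\E z^H$ has degree $D$, and its zeros are negative by \eqref{Eq:half}, a fact
due to Vatutin and Mikhailov~\cite{VM}. They are simple, since $\E z^H$ is a
multiple of ${}_2F_1(-n,-M;N-n-M+1;z)$ and so solves a second order linear
differential equation without singular points on $(-\infty,0)$. Hence the
cumulant function of $H$ is $K_h$ for a configuration $h$ with $D$ atoms of
weight $1$ and with the levels $1,\dots,D-1$. If $\zeta=1/(1+\rho)$ is not an
atom of $h$, then letting $z=\rho\ee^{\ii b}$ with $b\uparrow\pi$ in the
factorisation of $\E z^H$ gives
\begin{equation}\label{Eq:hyp}
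 \binom Nn\exp V_h(\zeta)=\rho^{-\mu}|e_n(z^\rho)|,\qquad
 \Arg e_n(z^\rho)=\pi\,h((\zeta,1]).
\end{equation}

Let $\lambda$ be near $1$. The population \eqref{Eq:xlambda} again has the
total $M$. Suppose that the phase of $K^\lambda$ takes the value
$j\in\{1,\dots,D-1\}$ at $a$. Then $n,M\in\{2,\dots,N-2\}$, and the numbers
$z_i\coloneqq\exp((a+\ii\pi)x_i^{(\lambda)})$ satisfy the assumptions of
Lemma~\ref{Lem:key}, with $|z_1\cdots z_N|^{n/N}=\ee^{\mu a}$. By
\eqref{Eq:hyp}, the critical point provided by that lemma corresponds to the
unique critical point of $V_h$ in the gap of level $j$. Consequently
\[
 \Re K^\lambda(a+\ii\pi)-\mu a\ \ge\ c_h(j).
\]
So the configurations $\nu_r$ of Lemma~\ref{Lem:approx}, applied to the
population \eqref{Eq:xlambda}, satisfy $\liminf_rc_{\nu_r}(j)\ge c_h(j)$ for
all $j\in\{1,\dots,D-1\}$.

For $\delta>0$, Lemma~\ref{Lem:diffeo}(b) provides a configuration $h_\delta$
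with unit weights and peaks $c_h(j)-\delta$, and $h_\delta\to h$ as
$\delta\downarrow0$. By Lemma~\ref{Lem:compare},
$L_\lambda(K_{\nu_r})\le L_\lambda(K_{h_\delta})$ for large $r$. Letting
$r\to\infty$ and then $\delta\downarrow0$, we get
\[
 L_{\lambda^2}(K)=L_\lambda(K^\lambda)\le L_\lambda(K_h).
\]
Now $\lambda\uparrow1$ and Lemma~\ref{Lem:limit} yield \eqref{Eq:main}.

\emph{Suppose next that $k<\mu+1$ and $\PP(H\ge k)\le\frac1{10}$.} Then
$0\le t<\mu$, and we claim that $t=0$. Otherwise
$d\coloneqq N-n-M+t\ge1$, and $(n-t)(M-t)-td=N(\mu-t)>0$ gives
\[
 \frac{\PP(H=t+1)}{\PP(H=t)}=\frac{(n-t)(M-t)}{(t+1)(d+1)}
 >\frac{td}{(t+1)(d+1)}\ge\frac14 .
\]
By Jogdeo and Samuels~\cite{JS}, a sum of independent Bernoulli variables with
mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $\frac12$.
So $\frac12\le\PP(H\ge t)<5\,\PP(H\ge k)$, a contradiction.

Thus $k=1$. From $\frac9{10}\le\PP(H=0)\le(1-M/N)^n\le\ee^{-\mu}$ we get
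$\mu<\frac13$, and so $N>3nM\ge(2M+1)n$. The $n$-subsets $A$ with
$\sum_{i\in A}x_i\ge1$ form a family without $M+1$ pairwise disjoint members.
Frankl~\cite{Fra} proved that every such family has at most
$\binom Nn-\binom{N-M}n$ members when $N\ge(2M+1)n-M$. This is
\eqref{Eq:main} for $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:conf}]
Let $M\coloneqq\lceil\theta\rceil$, and let $k$ be the least integer with
$\PP(H_M\ge k)\le1-\beta$. The $H_M$ increase stochastically with $M$, so
$\ell(\lfloor S\rfloor)>M$ holds if and only if $S\ge k$. As
$1-\beta\le\frac1{10}$, Theorem~\ref{Thm:tail} gives
$\PP(S\ge k)\le\PP(H_M\ge k)\le1-\beta$.

For the second claim, suppose that $\ell^*(k)>\ell(k)$ for some $k$. Take a
population of zeros and ones with $\theta=\ell(k)$. By isotonicity,
$\PP(\ell^*(S)>\theta)\ge\PP(H_{\ell(k)}\ge k)>1-\beta$, contrary to the
assumption on $\ell^*$.
\end{proof}

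\end{document}
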